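# When Does Gradient Noise Make Naive Local AMSGrad Converge?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naive local AMSGrad runs AMSGrad on every node and periodically averages the models, but never the adaptive learning rates. Chen, Li and Li showed by a noiseless example that it can diverge on heterogeneous data. We ask whether this failure survives additive gradient noise with a fixed law, common to the nodes, and answer the question for every law of finite variance. The method converges on all smooth problems with bounded gradients if and only if the moving average of the squared noise has an unbounded, rapidly varying tail. Thus arbitrarily weak Gaussian noise restores convergence, while bounded noise and power-law noise do not, however strong. The average squared gradient norm after $T$ iterations has worst-case order exactly $1/\log T$ for Gaussian noise and $1/\log^2T$ for Laplace noise. No noise law improves on the latter rate.

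**Keywords:** Federated Learning, AMSGrad, Extreme Values, Convergence Analysis, Lower Bounds

## 1 Introduction

Federated learning saves communication by letting nodes train locally and averaging their models from time to time (McMahan et al., 2017). The simplest adaptive version of this scheme runs AMSGrad (Reddi et al., 2018) on each node. Chen, Li and Li (2021) call it *naive local AMSGrad*. They give a three-node problem on which it moves away from the only stationary point for every stepsize. Each node divides by the size of its own gradients, so the average has the wrong weights. Their remedy is to share the adaptive learning rate.

Their algorithm is written with additive gradient noise, but their counterexample has none. Noise of small, fixed variance might be expected to change the weights only slightly. AMSGrad, however, divides by a running *maximum*, which is eventually set by the most extreme noise seen so far. If these extremes are large and nearly deterministic, the nodes will agree on a learning rate without exchanging one. This raises our question: *for which noise laws does naive local AMSGrad converge, and how fast?*

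**Our contributions.** We give a necessary and sufficient condition on the noise, find the exact rate for symmetric log-concave noise, and prove a lower bound that holds for all noise laws. The results allow any momentum parameters, and the negative results all use one convex problem with four nodes. The table lists some consequences for the average squared gradient norm.

| Noise law, at any fixed scale | Worst-case error |
|---|---|
| Bounded | does not tend to $0$ |
| Gaussian | $\Theta(1/\log T)$ |
| Laplace | $\Theta(1/\log^2T)$ |
| Power-law tail | does not tend to $0$ |
| Any law | never $o(1/\log^2T)$ |

## 2 Related Work

**Unshared adaptive learning rates.** Non-vanishing bias was exhibited by Chen, Li and Li (2021), by Wang et al. (2021), and in the decentralized setting by Chen, Karimi, Zhao and Li (2021). The closest upper bound we know is that of J. Liu (2026) for persistent local preconditioners. It contains an error floor proportional to an assumed bound on their disagreement. Known remedies change the algorithm by sharing or mixing preconditioners, reweighting updates, or correcting gradients (E. Chen et al., 2025). Lee et al. (2024) and W. Liu et al. (2026) state polynomial rates under bounded gradients for other schemes with unshared second moments. For the algorithm studied here, Theorem 4.1 excludes such a guarantee. We keep the algorithm unchanged and determine when its disagreement disappears by itself.

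**Noise as a remedy.** The idea that noise can repair a nonlinear aggregation rule appears in Chen, Chen, Sun, Wu and Hong (2020), for sign and median methods. Their noise variance grows with the horizon. Ours is fixed and may be arbitrarily small.

**Extreme values.** Gnedenko (1943) proved that maxima of unbounded i.i.d. variables are asymptotic in probability to a deterministic sequence exactly when the tail is rapidly varying. Extremes of moving averages were studied under regularity conditions by Rootzén (1986) and Klüppelberg and Lindner (2005). We prove the version of Gnedenko's criterion that we need in Lemma A.2.

## 3 Distributed Training with Noisy Gradients

**Notation.** Operations on vectors are coordinate-wise. The model of node $i$ at iteration $t$ is $x_{t,i}$, and $\bar x_t$ is the average over nodes. Medians are smallest medians. Constants $C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on all fixed parameters but not on $t$ or $T$. We write $X_T=O_P(\delta_T)$ if $X_T/\delta_T$ is bounded in probability.

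### 3.1 Distributed optimization

We minimize $f=\frac1N\sum_{i=1}^Nf_i$ over $\mathbb R^d$. Let $\mathcal F_t$ be the history of the first $t$ iterations.

**Assumptions:**

**A1:** Each $f_i$ is $L$-smooth with $\|\nabla f_i\|_\infty\le G$, and $f$ is bounded below.

**A2:** Node $i$ observes $g_{t,i}=y_{t,i}+\xi_{t,i}$, where $\mathbb E[y_{t,i}\mid\mathcal F_{t-1}]=\nabla f_i(x_{t,i})$ and $\|y_{t,i}\|_\infty\le G$.

**A3:** The coordinates of $\xi_{t,1},\dots,\xi_{t,N}$ are independent of $\mathcal F_{t-1}$ and are i.i.d. copies of a variable $\xi$ with mean zero and finite variance.

The bounded estimator $y_{t,i}$ is the one used by Chen, Li and Li. Its law may depend on the node and the iterate.

### 3.2 Naive local AMSGrad

Fix $\beta_1,\beta_2\in[0,1)$ and $\epsilon>0$.

> **Algorithm 1.** Start with $x_{1,i}=x_1$, $m_{0,i}=v_{0,i}=0$ and $\hat v_{0,i}=\epsilon\mathbf 1$. At iteration $t$, each node computes
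>
> 1. $m_{t,i}=\beta_1m_{t-1,i}+(1-\beta_1)g_{t,i}$,
> 2. $v_{t,i}=\beta_2v_{t-1,i}+(1-\beta_2)g_{t,i}^2$ and $\hat v_{t,i}=\max(\hat v_{t-1,i},v_{t,i})$,
> 3. $x_{t+1,i}=x_{t,i}-\alpha\, m_{t,i}/\sqrt{\hat v_{t,i}}$.
>
> If $k$ divides $t$, all $x_{t+1,i}$ are then replaced by their average.

We measure the error by
$$\mathcal E_T=\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\bar x_t)\|^2 .$$
A *tuning* chooses $\alpha>0$ and $k\ge1$ for each horizon $T$. The *standard tuning* is $\alpha=\alpha_0/\sqrt T$ with $k=O(T^{1/4})$, as in Chen, Li and Li. A tuning is *admissible* if $\alpha(k-1)=O(T^{-1/4})$. This includes the standard tuning and, when $k=1$, every choice of stepsizes.

### 3.3 The tail condition

A variable $X\ge0$ has a *rapidly varying tail* if it is unbounded and
$$\lim_{x\to\infty}\frac{\mathbb P(X>\lambda x)}{\mathbb P(X>x)}=0\qquad\text{for every }\lambda>1 .$$
With $\xi_0,\xi_1,\dots$ independent copies of $\xi$, put
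$$R=\Big((1-\beta_2)\sum_{j\ge0}\beta_2^j\xi_j^2\Big)^{1/2}.$$

**Condition (R):** $R$ has a rapidly varying tail.

For $\beta_2=0$ we have $R=|\xi_0|$. In general the following test, proved in Appendix A, decides the usual cases.

**Proposition 3.1.** *If $|\xi|$ has a rapidly varying tail, then (R) holds. If (R) holds, then $\xi$ is unbounded and all its moments are finite.*

## 4 Divergence and Slow Convergence

### 4.1 One hard problem for all noise laws

Let $h$ be the Huber function, with $h(0)=0$ and $h'(u)=\max(-1,\min(u,1))$. Put $\mu=\sqrt{\epsilon/(1-\beta_2)}$. *Problem $\mathcal P$* has $N=4$, $d=2$, initial point $(2,2)$, exact estimators $y_{t,i}=\nabla f_i(x_{t,i})$, and
$$f_1(u,w)=h(u)+h(w),\qquad f_2(u,w)=2\mu(u-w),\qquad f_3=f_4=-\tfrac12f_2 .$$
All four functions are convex, and $f=f_1/4$. They depend on neither the noise law nor the tuning.

**Theorem 4.1.** *If (R) fails, then $\limsup_T\mathcal E_T>0$ on $\mathcal P$ for every admissible tuning. If $\xi$ is bounded, then $\liminf_T\mathcal E_T>0$.*

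**Theorem 4.2.** *For every noise law satisfying A3 and every admissible tuning, $\limsup_T\mathcal E_T\log^2T>0$ on $\mathcal P$.*

The proofs are in Appendix B. Theorem 4.2 comes from two competing requirements. The running maximum must be large, so that it hides the node's own gradient. It must also grow slowly, because otherwise independent nodes see different maxima.

### 4.2 Other scale-free methods

Logarithmic rates are not peculiar to AMSGrad. Call a method *scale-free* if its output is unchanged when all gradients observed by any one node are multiplied by a positive constant. Naive local Adam, AdaGrad and AMSGrad are scale-free when $\epsilon=0$. Safaryan and Richtárik (2021) identified this invariance as an obstruction for sign methods. We combine their observation with the known difficulty of estimating a Gaussian noise level in a convolution (Matias, 2002).

**Proposition 4.3.** *Let $\xi$ be standard Gaussian. For every scale-free method that uses $T\ge3$ gradients per node and outputs $\hat x$, some problem with $N=2$, $d=1$, $L=1$, $G=2$ and $f(x_1)-\inf f\le1$ has $\mathbb E|f'(\hat x)|^2\ge1/(C\log^2T)$. Here $C$ is an absolute constant.*

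**Proof:** Put $s^2=1/(4\log T)$ and $\lambda=\sqrt{1+s^2}$. Take $x_1=0$ and $f_1(x)=h(x)-x$, with an exact estimator. In problem A, let $f_2(x)=x$ and $y_{t,2}=1+sZ_t\mathbf 1\{|sZ_t|\le1\}$, for fresh standard Gaussians $Z_t$. In problem B, let $f_2(x)=x/\lambda$ and $y_{t,2}=1/\lambda$.

Without the truncation, $g^A_{t,2}$ and $\lambda g^B_{t,2}$ would have the same law. The two outputs can therefore be coupled to agree with probability at least $1-T\,\mathbb P(|Z_1|>1/s)\ge1-2/T$. The derivatives of the two objectives differ everywhere by $(1-1/\lambda)/2\asymp1/\log T$, so one of the problems has the claimed error. $\square$

## 5 Convergence of Naive Local AMSGrad

**Theorem 5.1.** *If (R) holds, then Algorithm 1 with the standard tuning has $\mathcal E_T\to0$ on every problem satisfying A1–A3.*

Together with Theorem 4.1, this answers our question.

**Corollary 5.2.** *For a noise law satisfying A3, the following are equivalent.*

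1. *Condition (R) holds.*
2. *The standard tuning gives $\mathcal E_T\to0$ on every problem satisfying A1 and A2.*
3. *Some admissible tuning gives $\mathcal E_T\to0$ on $\mathcal P$.*

**Theorem 5.3.** *Let $\xi$ be symmetric, log-concave and unbounded, and let $q_T$ be the median of $\max_{1\le t\le T}|\xi_t|$. The standard tuning gives $\mathcal E_T=O(q_T^{-2})$ on every problem satisfying A1–A3. Every admissible tuning gives $\mathcal E_T=\Omega(q_T^{-2})$ on $\mathcal P$.*

The proofs are in Appendix C. For a density proportional to $\exp(-|x/\sigma|^p)$ with $p\ge1$, the rate is $(\log T)^{-2/p}$. Laplace noise therefore attains the bound of Theorem 4.2. Two remarks explain what the convergence depends on.

*The maximum is essential.* Replace $\hat v_{t,i}$ by $\max(v_{t,i},\epsilon)$, and take $\beta_1=0$ and $k=1$. Multiply the example of Chen, Li and Li by $K$, so that its gradients on $x>1$ are $4K,-K,-K$, and start at $x_1=5$. By the ergodic theorem, a node with constant gradient $c$ has a limiting average normalized update. By bounded convergence, this limit tends to $\pm1$ as $c\to\pm\infty$. For any noise law and large $K$, the average model thus drifts to the right. The probability that it ever leaves $(1,\infty)$ tends to zero with $\alpha$.

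*The common noise scale is essential.* Suppose node $i$ has noise $s_i\xi$ with $s_i>0$. Dividing its gradients by $s_i$ and its $\epsilon$ by $s_i^2$ leaves the iterates unchanged. The proof of Theorem 5.1 allows node-dependent $\epsilon$. Under (R), the method therefore finds stationary points of $\sum_if_i/s_i$, provided this function is bounded below.

## 6 Conclusion

Under additive noise with a common law, the tail of that law decides whether naive local AMSGrad converges. With a rapidly varying tail, the nodes reach a common learning rate without communicating it. They do so at best logarithmically, whereas Chen, Li and Li obtain a polynomial rate by sharing it. Our results are asymptotic in $T$, with $N,d,\beta_1,\beta_2,\epsilon$ fixed and a stepsize that is constant within each run.

# Appendix

## A The Running Maximum

Write $\beta=\beta_2$, $\kappa=(1-\beta)^{-1/2}$ and $T^+=T+\lfloor T/2\rfloor$. For a scalar sequence $z$, define
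$$\|z\|_t=\Big((1-\beta)\sum_{s=1}^t\beta^{t-s}z_s^2\Big)^{1/2},\qquad H_t[z]=\max(\sqrt\epsilon,\|z\|_1,\dots,\|z\|_t).$$
For an integer interval $I$, let $H_I[z]$ be the same functional applied to the subsequence on $I$. We have
$$|H_t[z]-H_t[z']|\le\max_{s\le t}|z_s-z_s'|,\tag{1}$$
$$\kappa^{-1}\max_{s\le t}|z_s|\le H_t[z]\le\max\big(\sqrt\epsilon,\max_{s\le t}|z_s|\big),\tag{2}$$
$$H_I[z]\le H_t[z]\quad\text{for }I\subset[1,t],\tag{3}$$
$$H_t[z]\le(1+\beta^{s-r})\max\big(H_s[z],H_{(r,t]}[z]\big)\quad\text{for }r<s\le t.\tag{4}$$
Indeed, (1) holds because $\|\cdot\|_t$ is a seminorm bounded by the maximum norm, and (2) and (3) are immediate. For (4), take $u\in(s,t]$. The terms of $\|z\|_u^2$ with index at most $r$ sum to $\beta^{u-r}\|z\|_r^2\le\beta^{s-r}H_s^2$, and the others sum to at most $H_{(r,t]}^2$.

For an i.i.d. noise sequence and a constant $c$, put
$$M_t(c)=H_t[c+\xi],\qquad M_t=M_t(0),\qquad b_t=\operatorname{med}M_t .$$
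The sequence $b_t$ is nondecreasing. By (2) and finite variance, $b_t=o(\sqrt t)$.

Apply (4) with $(r,s,t)=(\lfloor T/2\rfloor,T,T^+)$. Both terms in the maximum have the law of $M_T(c)$, so
$$\mathbb P(M_T(c)>x)\le\tfrac14\quad\Longrightarrow\quad\operatorname{med}M_{T^+}(c)\le(1+\beta^{T/2})x.\tag{5}$$

In Algorithm 1, write $H_{t,i}=\sqrt{\hat v_{t,i}}$. Compare a coordinate $H$ of $H_{t,i}$ with the copy of $M_t$ built from its noise. Both are at least $\sqrt\epsilon$, so (1) gives
$$|H-M_t|\le G,\qquad H\asymp M_t.\tag{6}$$
By (2), $\|m_{t,i}/H_{t,i}\|_\infty\le\kappa$. Hence
$$\bar x_{t+1}=\bar x_t-\frac\alpha N\sum_i\frac{m_{t,i}}{H_{t,i}},\qquad\|\bar x_{t+1}-\bar x_t\|_\infty\le\kappa\alpha,\qquad\|x_{t,i}-\bar x_t\|_\infty\le2\kappa\alpha(k-1).\tag{7}$$
We also use the identity
$$m_{t,i}=g_{t,i}-\frac{\beta_1}{1-\beta_1}(m_{t,i}-m_{t-1,i}).\tag{8}$$

For $\gamma>0$, call a horizon $T$ *$\gamma$-regular* if $b_t\ge\frac12(t/T)^\gamma b_T$ for all $1\le t\le T$.

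**Lemma A.1.**

*(a) If $T$ is $\gamma$-regular and $p>0$, then $\mathbb E(b_T/M_t)^p\le C\,(T/(t+1))^{\gamma p}$ for $0\le t\le T$.*

*(b) If $T^\gamma/b_T\to\infty$, there are infinitely many $\gamma$-regular horizons. If also $b_{T^+}/b_T\to1$ along the $\gamma$-regular horizons, then all large $T$ are $\gamma$-regular.*

*(c) Suppose $\xi$ is bounded, or $M_T/b_T\to1$ in probability. Then $b_{\lfloor\lambda T\rfloor}/b_T\to1$ for every $\lambda>0$, and $b_T=T^{o(1)}$. For each $\gamma$, all large $T$ are $\gamma$-regular.*

**Proof:** (a) Regularity at $t=1$ gives $b_T/M_t\le CT^\gamma$ surely, which settles $t=0$. For $1\le n\le t$, (3) bounds $M_t$ below by the maximum of $n$ independent copies of $M_{\lfloor t/n\rfloor}$. With probability at least $1-2^{-n}$, therefore,
$$M_t\ge b_{\lfloor t/n\rfloor}\ge\tfrac12\big(t/(2nT)\big)^\gamma b_T .$$
Thus $\mathbb P\big(b_T/M_t>C(nT/t)^\gamma\big)\le2^{-n}$. The sure bound extends this to $n>t$, and summing over $n$ proves (a).

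(b) Put $\rho_t=t^\gamma/b_t$, so that $T$ is regular exactly when $\max_{t\le T}\rho_t\le2\rho_T$. Call $T$ a record if $\rho_T=\max_{t\le T}\rho_t$. There are infinitely many records, and they are regular.

Under the second hypothesis, every large record $T$ has $\rho_{T^+}>\rho_T$ and $b_{T^+}\le2b_T$. The next record $T'$ is then at most $T^+$. For $T\le t<T'$ we get $\max_{s\le t}\rho_s=\rho_T\le2\rho_t$, so $t$ is regular.

(c) If $\xi$ is bounded, then $b_T$ converges. In the other case we apply (5). Either way $b_{T^+}/b_T\to1$. Iteration and monotonicity give the first two claims, and (b) gives the last. $\square$

**Lemma A.2.** *Condition (R) holds if and only if $b_T\to\infty$ and $M_T/b_T\to1$ in probability.*

**Proof:** Let $F(x)=\mathbb P(R>x)$ and $F_\ell(x)=\mathbb P(\|\xi\|_\ell>x)\le F(x)$. Fix $\lambda\in(1,2)$ and choose $\ell$ with $\sum_{j\ge0}(2\beta^{\ell/2})^j\le\lambda$. Cutting the series for $R^2$ into blocks gives $R\le\sum_j\beta^{j\ell/2}R_j$, where each $R_j$ has the law of $\|\xi\|_\ell$. Hence
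$$F(\lambda x)\le\sum_{j\ge0}F_\ell(2^jx).\tag{9}$$
For $x\ge\sqrt\epsilon$, (3) and a union bound give
$$1-\exp\big(-\lfloor T/\ell\rfloor F_\ell(x)\big)\le\mathbb P(M_T>x)\le TF(x).\tag{10}$$

Assume (R). For large $x$ we have $\sum_{j\ge1}F(2^jx)\le2F(2x)=o(F(\lambda x))$, so (9) gives $F_\ell(x)\ge F(\lambda x)/2$. Let $u_T=\min\{x:F(x)\le1/T\}$, which tends to infinity. Since $F(u_T)\le1/T<F(u_T/\lambda)$, rapid variation yields
$$TF(\lambda u_T)\to0,\qquad TF_\ell(u_T/\lambda^3)\ge\tfrac12TF(u_T/\lambda^2)\to\infty .$$
As $\lambda$ is arbitrary, (10) shows that $M_T/u_T\to1$ in probability. In particular $b_T/u_T\to1$.

Conversely, assume $b_T\to\infty$ and $M_T/b_T\to1$. Then $R$ is unbounded. By (10), $TF(b_T/\lambda)\ge1/2$ for large $T$, and $TF_\ell(\lambda b_T)\to0$. Lemma A.1(c) gives $b_{2^jT}\le2^jb_T$ for all $j\ge0$ once $T$ is large. So by (9),
$$F(\lambda^2b_T)\le\sum_{j\ge0}F_\ell(\lambda b_{2^jT})=o(1/T).$$
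Since $b_T/b_{T-1}\to1$, for every large $x$ there is a $T$ with $\lambda x\le b_T\le\lambda^2x$. Then
$$\frac{F(\lambda^4x)}{F(x)}\le\frac{F(\lambda^2b_T)}{F(b_T/\lambda)}\to0 .$$
As $\lambda$ is arbitrary, (R) follows. $\square$

**Proof of Proposition 3.1:** Let $X,Y\ge0$ be independent with rapidly varying tails, and let $\lambda>1$. Given $Y$, put $z=\max(\lambda x-Y,\lambda x/2)$. Then $z\ge x/2$ and $z/\lambda\ge x-Y$. Uniformly in $Y$, it follows that
$$\mathbb P(X>z\mid Y)\le o(1)\,\mathbb P(X>x-Y\mid Y).$$
Thus $\mathbb P(X+Y>\lambda x,\ X>\lambda x/2)=o(\mathbb P(X+Y>x))$. Exchanging $X$ and $Y$ and adding shows that $X+Y$ has a rapidly varying tail.

Applied to squares, this shows that every $\|\xi\|_\ell$ has a rapidly varying tail when $|\xi|$ does. By (9),
$$F(\lambda^2x)\le\sum_jF_\ell(2^j\lambda x)=o(F_\ell(x))=o(F(x)),$$
which gives (R). For the second statement, a rapidly varying tail decays faster than every power, and $|\xi_0|\le\kappa R$. Also, $R$ is bounded if $\xi$ is. $\square$

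## B Proof of Theorems 4.1 and 4.2

Fix an admissible tuning on $\mathcal P$, and put $\delta_T=\sqrt{\mathcal E_T}+T^{-1/4}$. Call an infinite sequence of horizons *good* if its members are $\frac12$-regular and $\mathcal E_T\to0$ along it.

Let $a_T=\operatorname{med}M_T(-\mu)$ and $a_T'=\operatorname{med}M_T(\mu)$. By (1), both are within $\mu$ of $b_T$, and so both are of order $b_T$. We first show that a small error forces the learning rates to agree.

**Lemma B.1.** *Along a good sequence, $M_T(2\mu)$ and $M_T(-\mu)$ both equal $a_T(1+O_P(\delta_T))$. Likewise, $M_T(-2\mu)$ and $M_T(\mu)$ both equal $a_T'(1+O_P(\delta_T))$.*

**Proof:** We work in the first coordinate, so all quantities are scalars. The second coordinate gives the second claim in the same way. Put $(c_1,c_2,c_3,c_4)=(0,2\mu,-\mu,-\mu)$. Then $g_{t,1}=h'(x_{t,1})+\xi_{t,1}$, and $g_{t,i}=c_i+\xi_{t,i}$ for $i\ge2$. The variables $H_{T,2},H_{T,3},H_{T,4}$ are independent, with the laws of $M_T(c_i)$. Also,
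$$\mathbb E\sum_{t\le T}h'(\bar x_t)^2\le16\,T\mathcal E_T.\tag{11}$$

*Step 1: the stepsize is not too small.* By (11), the average model visits $[-1,1]$ with probability tending to one. It starts at $2$, so its expected path length is eventually at least $1/2$. Since $H_{t,i}$ is nondecreasing in $t$, expanding the momentum gives
$$\sum_{t\le T}\frac{|m_{t,i}|}{H_{t,i}}\le\sum_{t\le T}\frac{|g_{t,i}|}{H_{t-1,i}} .$$
We have $\mathbb E[|g_{t,i}|\mid\mathcal F_{t-1}]\le C$. By (6) and Lemma A.1(a), the right side has expectation at most $Cb_T^{-1}\sum_{t\le T}\sqrt{T/t}\le CT/b_T$. Hence
$$1/\alpha\le CT/b_T.\tag{12}$$

*Step 2: the maxima are almost constant near the end.* Fix $\eta\in(0,1/10)$. Put $\ell=\lfloor\eta T\rfloor$, $T_0=T-3\ell$ and $I=(T-4\ell,T]$. The interval $I$ is the last of $n=\lfloor T/(4\ell)\rfloor\ge1/(8\eta)$ disjoint intervals of length $4\ell$ in $[1,T]$.

For $i\ge2$, the values of $H$ on these intervals are i.i.d. The last one strictly exceeds all the others with probability at most $1/n$. By (3) and (4), outside an event of probability at most $24\eta$,
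$$H_{T_0,i}\le H_{T,i}\le(1+\beta^\ell)H_{T_0,i},\qquad i=2,3,4.\tag{13}$$

*Step 3: the drifts must cancel.* Choose $s\in(T_0,T_0+\ell]$ and $t\in(T-\ell,T]$ to minimize $|h'(\bar x_\cdot)|$ on these intervals. Then $t-s\ge\ell$. By (11), both minima are $O_P(\delta_T)$. Since $\delta_T\to0$ and $h'(u)=u$ whenever $|h'(u)|<1$, we get $\bar x_s,\bar x_t=O_P(\delta_T)$. By (7) and (12),
$$\sum_{i=1}^4\sum_{r=s}^{t-1}\frac{m_{r,i}}{H_{r,i}}=\frac4\alpha(\bar x_s-\bar x_t)=O_P(T\delta_T/b_T).\tag{14}$$

By (8),
$$S_{r,i}:=\sum_{j\le r}(m_{j,i}-c_i)=\sum_{j\le r}\xi_{j,i}+\mathbf 1\{i=1\}\sum_{j\le r}h'(x_{j,1})-\frac{\beta_1}{1-\beta_1}m_{r,i}.$$
Uniformly in $r\le T$, the first term is $O_P(\sqrt T)$ by Kolmogorov's inequality, and the last is $O_P(\sqrt T)$ by finite variance. The middle term is $O_P(T\delta_T)$ by (7), (11) and admissibility. Thus $\max_{r\le T}|S_{r,i}|=O_P(T\delta_T)$.

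The weights $1/H_{r,i}$ are nonincreasing. Summation by parts gives, on every sample path,
$$\Big|\sum_{r=s}^{t-1}\frac{m_{r,i}-c_i}{H_{r,i}}\Big|\le\frac{2\max_{r\le T}|S_{r,i}|}{H_{T_0,i}} .$$
By (6) and Lemma A.1(a), $1/H_{T_0,i}=O_P(1/b_T)$. So we may replace $m_{r,i}$ by $c_i$ on the left of (14) and keep the bound.

On the event (13), we may also replace $H_{r,i}$ by $H_{T,i}$, because $\beta^\ell=o(\delta_T)$. Put $Y_i=b_T/H_{T,i}$ and multiply by $b_T/(\mu(t-s))$. Since $\eta$ was arbitrary, we conclude that
$$2Y_2-Y_3-Y_4=O_P(\delta_T).\tag{15}$$

*Step 4: independent terms can cancel only if they concentrate.* Relation (15) remains true when $Y_3$ is replaced by an independent copy $Y_3'$. Subtracting gives $Y_3-Y_3'=O_P(\delta_T)$. The number $b_T/a_T\asymp1$ has at least half the mass of $Y_3$ on each side, so
$$\mathbb P(|Y_3-b_T/a_T|>x)\le2\,\mathbb P(|Y_3-Y_3'|>x).$$
Thus $Y_3=b_T/a_T+O_P(\delta_T)$. The same holds for $Y_4$, and then for $Y_2$ by (15). Taking reciprocals finishes the proof. $\square$

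Lemma B.1 concerns marginal laws. We may therefore apply it to variables $M_T(c)$ built from a single noise sequence.

**Lemma B.2.** *For all large $T$ in a good sequence:*

*(a) $a_{T^+}\le(1+C\delta_T)a_T$;*

*(b) $\delta_Tb_T^2\ge1/C$;*

*(c) if $\xi$ is symmetric, then $\delta_Tb_T\ge1/C$.*

**Proof:** Part (a) follows from Lemma B.1 and (5).

For (b), note that $\|c+\xi\|_t^2$ is a quadratic in $c$ with leading coefficient $1-\beta^t\ge1-\beta$. Let $\phi(c)$ be its maximum over $1\le t\le T$. Then $\phi(c)-(1-\beta)c^2$ is convex, and $\phi(c)\le M_T(c)^2\le\phi(c)+\epsilon$. Consequently
$$M_T(2\mu)^2+M_T(-2\mu)^2-M_T(\mu)^2-M_T(-\mu)^2\ge6(1-\beta)\mu^2-2\epsilon=4\epsilon .$$
The left side is $O_P(\delta_Tb_T^2)$ by Lemma B.1, which proves (b).

For (c), part (b) lets us assume $b_T>\sqrt\epsilon$. Let $t^*$ be the first maximizer of $\|\xi\|_t$ over $1\le t\le T$. Both $t^*$ and the event $\{M_T\ge b_T\}$ depend only on the magnitudes $|\xi_t|$. On this event, which has probability at least $1/2$,
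$$M_T^2=\beta\|\xi\|_{t^*-1}^2+(1-\beta)\xi_{t^*}^2\le\beta M_T^2+(1-\beta)\xi_{t^*}^2,$$
so $|\xi_{t^*}|\ge b_T$.

Given the magnitudes, the signs are independent and uniform. With conditional probability at least $1/4$, we then have $\xi_{t^*}>0$ and $\sum_{s<t^*}\beta^{t^*-s}\xi_s\ge0$. Expand $\|\mu+\xi\|_{t^*}^2$ and use the convexity of $M_T(c)^2$. With probability at least $1/8$,
$$M_T(2\mu)^2-M_T(\mu)^2\ge M_T(\mu)^2-M_T^2\ge2\mu(1-\beta)b_T .$$
By symmetry $a_T=a_T'$, so the left side is $O_P(\delta_Tb_T^2)$. This proves (c). $\square$

**Proof of Theorem 4.1:** Suppose $\mathcal E_T\to0$. Since $b_T=o(\sqrt T)$, Lemma A.1(b) shows that the $\frac12$-regular horizons form a good sequence. Lemma B.2(b) and monotonicity give $b_T\to\infty$, and so $a_T/b_T\to1$.

Lemma B.2(a) now gives $b_{T^+}/b_T\to1$ along the regular horizons. By Lemma A.1(b), all large $T$ are regular. Lemma B.1 and (1) then give $M_T/b_T\to1$ in probability, and (R) follows from Lemma A.2.

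If $\xi$ is bounded, then $b_T$ is bounded and all large $T$ are regular. By Lemma B.2(b), no subsequence of $\mathcal E_T$ tends to zero. $\square$

**Proof of Theorem 4.2:** Suppose $\mathcal E_T=o(1/\log^2T)$, so that $\delta_T=o(1/\log T)$. By the preceding proof, all large horizons form a good sequence. Take a large $T_1$ and set $T_{n+1}=T_n^+$. Then $\log T_n\asymp n$ and $\delta_{T_n}=o(1/n)$.

Summing the logarithms in Lemma B.2(a) gives $\log a_{T_n}=o(\log n)$. Hence $b_{T_n}=n^{o(1)}$ and $\delta_{T_n}b_{T_n}^2\to0$. This contradicts Lemma B.2(b). $\square$

## C Proof of Theorems 5.1 and 5.3

Let $\tau$ be uniform on $\{0,\dots,T-1\}$ and independent of the noise.

**Lemma C.1.** *Under A1–A3 and the standard tuning,*
$$\mathcal E_T\le\frac{Cb_T}{\sqrt T}+C\,\mathbb E\,\frac{1+(M_\tau-b_T)^2}{M_\tau^2}.\tag{16}$$

**Proof:** Write $D_t=\nabla f(\bar x_t)$. Smoothness and (7) give
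$$\sum_{t\le T}\Big\langle D_t,\frac1N\sum_i\frac{m_{t,i}}{H_{t,i}}\Big\rangle\le\frac{f(x_1)-\inf f}{\alpha}+\frac L2d\kappa^2\alpha T\le C\sqrt T.\tag{17}$$

We remove the momentum and delay the denominator by the usual telescoping argument for AMSGrad (Chen, Liu, Sun and Hong, 2019). Fix a node and a coordinate, and drop their indices. Put $p_t=D_t/H_{t-1}$ and $\Delta_t=1/H_{t-1}-1/H_t$. Then
$$\Delta_t\ge0,\qquad\sum_t\Delta_t\le\epsilon^{-1/2},\qquad|p_t-p_{t+1}|\le G\Delta_t+C\alpha .$$
By (8) and summation by parts,
$$\sum_{t\le T}\frac{D_tm_t}{H_t}-\sum_{t\le T}p_tg_t=-\sum_{t\le T}D_t\Delta_tm_t-\frac{\beta_1}{1-\beta_1}\Big(p_Tm_T+\sum_{t<T}(p_t-p_{t+1})m_t\Big).$$
The right side is at most $C\max_{t\le T}|g_t|+C\alpha\sum_{t\le T}|m_t|$ in absolute value. By finite variance, this bound has expectation $O(\sqrt T)$. Since $p_t$ is $\mathcal F_{t-1}$-measurable, (17) becomes
$$\frac1T\sum_{t\le T}\mathbb E\Big\langle D_t,\frac1N\sum_i\frac{b_T}{H_{t-1,i}}\nabla f_i(x_{t,i})\Big\rangle\le\frac{Cb_T}{\sqrt T}.\tag{18}$$

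Write the second vector in (18) as $D_t+e_t$, where
$$e_t=\frac1N\sum_i\Big(\frac{b_T}{H_{t-1,i}}-1\Big)\nabla f_i(x_{t,i})+\frac1N\sum_i\big(\nabla f_i(x_{t,i})-\nabla f_i(\bar x_t)\big).$$
By A1, (6) and (7),
$$\mathbb E\|e_t\|^2\le C\,\mathbb E\,\frac{1+(M_{t-1}-b_T)^2}{M_{t-1}^2}+\frac C{\sqrt T}.$$
Substituting $\langle D_t,D_t+e_t\rangle\ge\frac12\|D_t\|^2-\frac12\|e_t\|^2$ into (18) proves the lemma. $\square$

**Proof of Theorem 5.1:** Lemmas A.2 and A.1(c) give $b_T\to\infty$ and $b_T=T^{o(1)}$. They also give $M_\tau/b_T\to1$ in probability, because $\mathbb P(\tau<\eta T)\to\eta$ for each $\eta\in(0,1)$. All large $T$ are $\frac18$-regular, so Lemma A.1(a) yields
$$\mathbb E(b_T/M_\tau)^4\le\frac CT\sum_{t=1}^T\sqrt{T/t}\le C.\tag{19}$$
Hence $\mathbb EM_\tau^{-2}\le C/b_T^2\to0$. By uniform integrability, $\mathbb E(b_T/M_\tau-1)^2\to0$ as well. Every term in (16) therefore tends to zero. $\square$

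**Proof of Theorem 5.3:** By log-concavity, $-\log\mathbb P(\xi>x)$ is convex. It tends to infinity, so its slope is eventually bounded below by a positive constant. Thus $|\xi|$ has a rapidly varying tail, and (R) holds by Proposition 3.1. By (2), $b_T\asymp q_T$.

For the upper bound we use the following standard fact. A log-concave law on $\mathbb R$ satisfies a Poincaré inequality (Bobkov, 1999). Consequently there is a constant $C$ such that, for all $n$ and every function $\Phi:\mathbb R^n\to\mathbb R$ that is $1$-Lipschitz in the Euclidean norm,
$$\mathbb P\big(|\Phi(\xi_1,\dots,\xi_n)-\operatorname{med}\Phi|>u\big)\le Ce^{-u/C}$$
(see Ledoux, 2001). By (1), this applies to $M_t$, and so $\mathbb E(M_t-b_t)^4\le C$.

The same bound, with (5) and $b_t=o(\sqrt t)$, gives $b_{t^+}\le b_t+C$. Iterating, $b_T-b_t\le C\log(2T/(t+1))$ for $0\le t<T$. Hence $\mathbb E(M_\tau-b_T)^4\le C$. By Cauchy–Schwarz and (19), the expectation in (16) is $O(b_T^{-2})$. The remaining term is smaller, since $b_T=T^{o(1)}$.

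For the lower bound, suppose $b_T^2\mathcal E_T\to0$ on $\mathcal P$ along a subsequence. By Lemma A.1(c), a tail of this subsequence is good. Along it $\delta_Tb_T\to0$, which contradicts Lemma B.2(c). $\square$

## References

- S. Bobkov (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* 27.
- E. Chen, S. Wang, D.-J. Han, S. Zehtabi, C. Brinton (2025). Correcting before adapting: gradient correction for federated adaptive optimization. arXiv:2502.02727.
- X. Chen, T. Chen, H. Sun, Z. S. Wu, M. Hong (2020). Distributed training with heterogeneous data: bridging median- and mean-based algorithms. *NeurIPS*. arXiv:1906.01736.
- X. Chen, B. Karimi, W. Zhao, P. Li (2021). On the convergence of decentralized adaptive gradient methods. arXiv:2109.03194.
- X. Chen, X. Li, P. Li (2021). Toward communication efficient adaptive gradient method. arXiv:2109.05109.
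- X. Chen, S. Liu, R. Sun, M. Hong (2019). On the convergence of a class of Adam-type algorithms for non-convex optimization. *ICLR*.
- B. Gnedenko (1943). Sur la distribution limite du terme maximum d'une série aléatoire. *Ann. of Math.* 44.
- C. Klüppelberg, A. Lindner (2005). Extreme value theory for moving average processes with light-tailed innovations. *Bernoulli* 11.
- M. Ledoux (2001). *The Concentration of Measure Phenomenon*. AMS.
- S. H. Lee, S. Sharma, M. Zaheer, T. Li (2024). Efficient adaptive federated optimization. arXiv:2410.18117.
- J. Liu (2026). FedMIX-P: mixing local and global preconditioners for federated vision and language model training. arXiv:2610.01515.
- W. Liu et al. (2026). LoDAdaC: a unified local training-based decentralized framework with adaptive gradients and compressed communication. arXiv:2604.09970.
- C. Matias (2002). Semiparametric deconvolution with unknown noise variance. *ESAIM Probab. Stat.* 6.
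- B. McMahan et al. (2017). Communication-efficient learning of deep networks from decentralized data. *AISTATS*.
- S. Reddi, S. Kale, S. Kumar (2018). On the convergence of Adam and beyond. *ICLR*.
- H. Rootzén (1986). Extreme value theory for moving average processes. *Ann. Probab.* 14.
- M. Safaryan, P. Richtárik (2021). Stochastic sign descent methods: new algorithms and better theory. arXiv:1905.12938.
- J. Wang, Z. Xu, Z. Garrett, Z. Charles, L. Liu, G. Joshi (2021). Local adaptivity in federated learning: convergence and consistency. arXiv:2106.02305.
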